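# On a short proof of the convergence rate bound for functional iterations arising in queueing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the classical functional iterations for the minimal nonnegative solution $G$ of $X=\sum_{i\ge0}X^iA_i$, where the $A_i$ are nonnegative $k\times k$ matrices with column stochastic sum and $\sum_i iA_i$ is finite. Favati and Meini bounded the rate of convergence to $G$ when the starting matrix has some eigenvalues and left eigenvectors in common with $G$. We give a short, self-contained proof of their bound, based on writing the iteration as a residual correction. Like the original proof, ours needs the convergence of the operators that carry each error to the next. We prove this convergence, taken for granted in the original, in four cases, among them that of finitely many nonzero $A_i$ and that of irreducible $\sum_iA_i$. An example shows that the bound can fail without it.

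## 1 Introduction

A Markov chain of M/G/1 type has a transition matrix $P$ of the form

$$P^t=\begin{pmatrix}B_1&A_0&&\\ B_2&A_1&A_0&\\ B_3&A_2&A_1&\ddots\\ \vdots&\vdots&\ddots&\ddots\end{pmatrix},\tag{1}$$

with nonnegative $k\times k$ blocks and unit column sums. Its numerical treatment [2], [8] rests on the minimal nonnegative solution $G$ of

$$X=A(X),\qquad A(X)=\sum_{i\ge0}X^iA_i .\tag{2}$$

The column sums of $G$ are at most 1. To compute $G$, one splits $A_i=K_i+H_{i-1}$, with $K_i,H_i\ge O$ and $H_{-1}=O$, and iterates

$$X_{n+1}=F(X_n),\qquad F(X)=K(X)(I-H(X))^{-1},\tag{3}$$

where $K(X)=\sum_{i\ge0}X^iK_i$ and $H(X)=\sum_{i\ge0}X^iH_i$.

For a null or stochastic $X_0$, Meini [7] described the speed of (3) in terms of a $k^2\times k^2$ matrix $\widehat R_F$; see also [6] and [2, Chapter 6]. Favati and Meini [5] then considered starting matrices such that

$$\mathbf w_i^tX_0=\lambda_i\mathbf w_i^t=\mathbf w_i^tG,\qquad i=1,\dots,h,\tag{4}$$

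with $\mathbf w_1,\dots,\mathbf w_h$ linearly independent. Their main result [5, Theorem 2] bounds the rate of convergence to $G$ by the spectral radius of $\widehat R_F$ on a subspace $\mathcal V_h$ determined by these vectors.

Their proof takes from [7] a recursion $\hat{\mathbf e}_{n+1}=\widehat R_n\hat{\mathbf e}_n$ for the vectorized error and uses it to confine the error to $\mathcal V_h$. It then brings every $\widehat R_n$ to block triangular form and extracts a smaller recursion. For the final estimate it refers to the proof of Theorem 15 of [7]. The relation $\widehat R_n\to\widehat R_F$ is stated without proof.

We know of no other proof for general $h$, but there are related arguments. Stochastic starting matrices for a wider family of iterations are treated in [3, Section 5]. For quadratic equations, the error is followed along individual eigenvectors of $G$ in [4, Theorem 4.3]. A full proof for one special quadratic equation is given in [1, Theorem 2], by vectorization, the Jordan form and an estimate of matrix products.

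In this paper we keep the subspace $\mathcal V_h$ of [5], but we write the step $X_{n+1}-X_n$ as the residual $A(X_n)-X_n$ multiplied on the right by a matrix. A common left eigenvector of $X_n$ and $G$ annihilates the residual, so it is preserved, and no error recursion is needed to see this. The recursion itself follows from one expansion of the residual, with no expansion of $K$, $H$ or the inverse. A single norm inequality then gives the rate. The change of basis, the block partition, the smaller recursion and both appeals to [7] disappear. Kronecker products serve only to translate the statement.

The individual tools are classical. The residual form is the usual way of writing a splitting method for linear systems [10]. The norm inequality is a version of the argument for Ostrowski's theorem on attracting fixed points [9, Section 10.1], with the standard Lyapunov norm.

Section 2 contains the whole proof, together with the two consequences drawn in [5]. The remaining sections concern only the relation $\widehat R_n\to\widehat R_F$. Section 3 proves it under each of four conditions, and Section 4 shows that it cannot be dropped in general.

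## 2 Convergence rate and residual form

We denote by $\|\cdot\|$ the matrix 1-norm, so that $\|G\|\le1$, by $\rho(\cdot)$ the spectral radius, and by $\mathbf e$ the vector of ones. Put $N(X)=(I-H(X))^{-1}$. The matrix considered in [5] is $\widehat R_F=\sum_{j\ge0}Y_j\otimes G^j$, where

$$Y_0^t=\sum_{l\ge0}G^lK_{l+1}N(G),\qquad Y_j^t=\sum_{l\ge0}G^lA_{j+l+1}N(G),\quad j\ge1 .$$

So that it is defined, we assume throughout that $I-H(G)$ is nonsingular and that $\sum_i iA_i$ is finite. A sequence generated by (3) is understood to be well defined: at each step the series converge and the inverse exists.

Since $K(X)=A(X)-XH(X)$, we have the residual form

$$F(X)=X+(A(X)-X)\,N(X).\tag{5}$$

Let $E=G-X$. Then $A(X)-X=E-(A(G)-A(X))$, and $G^i-X^i=\sum_{j+l=i-1}G^jEX^l$ by telescoping. Hence (5) gives $G-F(X)=L_X(E)$, where

$$L_X(E)=E-\Big(E-\sum_{j,l\ge0}G^jEX^lA_{j+l+1}\Big)N(X).\tag{6}$$

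We regard $L_X$ as a linear operator on $\mathbf C^{k\times k}$, defined when $N(X)$ exists and the series converges absolutely for every $E$.

Write $L=L_G$. From $I-N(G)=-H(G)N(G)$ and $A_{l+1}-H_l=K_{l+1}$ we get

$$L(E)=\sum_{j\ge0}G^jEY_j^t .\tag{7}$$

Thus $\widehat R_F$ is the matrix of $L$ when the columns of $E$ are stacked. The same calculation shows that the matrix of $L_{X_n}$ is the $\widehat R_n$ of [5]. The relation $\widehat R_n\to\widehat R_F$ therefore reads

$$L_{X_n}\text{ is defined for large }n,\text{ and }L_{X_n}\to L.\tag{C}$$

If only finitely many $A_i$ are nonzero, (C) follows at once from $X_n\to G$.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $G$, and let $\mathbf w_1^t,\dots,\mathbf w_h^t$ be linearly independent left eigenvectors for the first $h$ of them. By (7), $L$ maps the space

$$\mathcal V_h=\{E\in\mathbf C^{k\times k}:\ \mathbf w_i^tE=0,\ i=1,\dots,h\}$$

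into itself. Denote the restriction by $M_h$, with the convention $\rho(M_k)=0$. In [5] the columns of a real matrix $T_h$ form an orthonormal basis of this space, in stacked form. In that basis $M_h$ has matrix $T_h^t\widehat R_FT_h$, so that

$$\rho(M_h)=\rho(T_h^t\widehat R_FT_h).$$

**Theorem 1** *Let the sequence $X_n$ generated by (3) converge to $G$, and let (C) hold. If $X_0$ satisfies (4), then, in any norm,*

$$r:=\limsup_n\|G-X_n\|^{1/n}\le\rho(M_h).$$

*Proof.* Put $E_n=G-X_n$. If $\mathbf w^tX_n=\lambda\mathbf w^t=\mathbf w^tG$, then $\mathbf w^tX_n^i=\mathbf w^tG^i$ for all $i$. Hence

$$\mathbf w^t(A(X_n)-X_n)=\mathbf w^t(A(G)-G)=0,$$

and (5) gives $\mathbf w^tX_{n+1}=\mathbf w^tX_n$. By induction, $E_n\in\mathcal V_h$ for all $n$.

Fix $s>\rho(M_h)$. The series $\nu(E)=\sum_{m\ge0}s^{-m}\|L^m(E)\|$ converges on $\mathcal V_h$ and defines a norm there, with $\nu(L(E))=s\nu(E)-s\|E\|$. The matrix $E_{n+1}-L(E_n)=(L_{X_n}-L)(E_n)$ lies in $\mathcal V_h$ and is $o(\|E_n\|)$ by (C). Since all norms on $\mathcal V_h$ are equivalent, for large $n$ we have

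$$\nu(E_{n+1})\le s\nu(E_n)-s\|E_n\|+o(\|E_n\|)\le s\nu(E_n).$$

So $E_n=O(s^n)$ for every $s>\rho(M_h)$. □

This is Theorem 2 of [5]. The requirements made there, that $\mathbf e^t$ be one of the shared eigenvectors and that the shared eigenvalues be closed under conjugation, have not been used. We have also bounded the upper limit, so the limit need not be assumed to exist.

For completeness we derive Theorem 3 and Corollary 4 of [5]. As in that paper, the idea is to triangularize $G$.

**Theorem 2** *The eigenvalues of $M_h$ are those of the matrices $Q_i=\sum_{j\ge0}\lambda_i^jY_j$, $i=h+1,\dots,k$.*

*Proof.* The common kernel of $\mathbf w_1^t,\dots,\mathbf w_h^t$ is invariant under $G$, which has the eigenvalues $\lambda_{h+1},\dots,\lambda_k$ on it. Choose a basis $\mathbf v_{h+1},\dots,\mathbf v_k$ of this kernel such that $G\mathbf v_i-\lambda_i\mathbf v_i$ is a combination of the $\mathbf v_p$ with $p<i$. Every $E\in\mathcal V_h$ has a unique expression $\sum_{i>h}\mathbf v_i\mathbf y_i^t$. By (7), $L(\mathbf v_i\mathbf y^t)$ equals $\mathbf v_i(Q_i\mathbf y)^t$ plus terms $\mathbf v_p\mathbf z_p^t$ with $p<i$. So $M_h$ is block triangular, with diagonal blocks $Q_i$. □

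**Corollary 3** *In the setting of Theorem 1, for $1\le h<k$,*

$$r\le\max_{i>h}\rho(Q_i)=\rho(M_h)\le\rho(M_1).$$

## 3 Passing to the limit in the series

When infinitely many $A_i$ are nonzero, (C) requires some control of the high powers of $X_n$. The next result supplies this step, which has no counterpart in [5].

**Theorem 4** *Let the sequence $X_n$ generated by (3) converge to $G$. Then (C) holds in each of the following cases:*

1. *$\sum_iz^iA_i$ has radius of convergence greater than 1;*
2. *$X_0$ is column stochastic;*
3. *$X_0$ satisfies (4), and $|\lambda_i|<1$ for $i>h$;*
4. *$\sum_iA_i$ is irreducible.*

*Proof.* It is enough to find $c$ and $\theta\ge1$ such that

$$\sum_i i\theta^i\|A_i\|<\infty,\qquad \|X_n^i\|\le c\,\theta^i\quad\text{for all }i\text{ and all large }n.\tag{8}$$

Indeed, since $O\le H_i\le A_{i+1}$, dominated convergence then gives $H(X_n)\to H(G)$, and so $N(X_n)\to N(G)$. Dominated convergence also applies to the series in (6), whose terms are bounded by $c\,\theta^l\|A_{j+l+1}\|\,\|E\|$.

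*Case 1.* Take $\theta>1$ smaller than the radius of convergence. Then $\|X_n\|\le\theta$ for large $n$.

In the other cases we show that the powers of $X_n$ are uniformly bounded, so that $\theta=1$ works.

*Case 2.* If $X_n$ is stochastic, then $H(X_n)$ is substochastic and 1 is not one of its eigenvalues. By the Perron–Frobenius theorem $\rho(H(X_n))<1$, so $N(X_n)\ge O$ and $X_{n+1}\ge O$. Moreover $\mathbf e^tX_{n+1}=\mathbf e^t$ by (5). Hence all the $X_n$ are stochastic.

*Case 3.* Let $U$ be a nonsingular matrix whose first rows are $\mathbf w_1^t,\dots,\mathbf w_h^t$. The first paragraph of the proof of Theorem 1 does not use (C), and gives

$$UX_nU^{-1}=\begin{pmatrix}D&O\\ C_n&Z_n\end{pmatrix},\qquad D=\mathrm{Diag}(\lambda_1,\dots,\lambda_h).$$

Here $C_n$ is bounded and $Z_n$ tends to a matrix of spectral radius less than 1. In a suitable operator norm, $Z_n$ therefore has norm at most some fixed $s<1$ for large $n$. The nonzero blocks of the $i$-th power are $D^i$, $Z_n^i$ and $\sum_{j<i}Z_n^jC_nD^{i-1-j}$, and these are uniformly bounded.

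*Case 4.* By Case 1 we may suppose that the radius of convergence is 1. Note that the norm of a row vector is the largest modulus of its entries. Let $\mathbf w^tG=\omega\mathbf w^t$, with $|\omega|=1$ and $\|\mathbf w^t\|=1$. We use the classical argument for unimodular eigenvalues of irreducible nonnegative matrices. From $G=A(G)$,

$$\omega w_q=\sum_{i,p}\omega^iw_p(A_i)_{pq},$$

which is a convex combination of points of the closed unit disk. If $|w_q|=1$, it follows that

$$\omega^iw_p=\omega w_q\quad\text{whenever }(A_i)_{pq}>0.\tag{9}$$

By irreducibility, all the entries of $\mathbf w$ have modulus 1, and (9) holds for every $q$.

This has two consequences. First, no left eigenvector for $\omega$ has a zero entry, so the eigenspace is a line. As the powers of $G$ are bounded, $\omega$ is a simple eigenvalue. Second, (9) gives $\|\mathbf w^tA_i\|=\|A_i\|$, so

$$\|\mathbf u^tA_i\|\ge\tfrac12\|A_i\|\quad\text{for all }i,\quad\text{if }\|\mathbf u^t-\mathbf w^t\|\le\tfrac12 .\tag{10}$$

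Suppose that for infinitely many $n$ we had $\mathbf u_n^tX_n=\mu_n\mathbf u_n^t$, with $|\mu_n|>1$ and $\|\mathbf u_n^t\|=1$. A subsequence of $(\mu_n,\mathbf u_n)$ tends to a pair $(\omega,\mathbf w)$ as above. For a fixed large $n$ in this subsequence, (10) yields

$$|\mu_n|^i\|A_i\|\le2\|\mathbf u_n^tX_n^iA_i\|.$$

The right side is bounded in $i$, because the series $A(X_n)$ converges. The radius of convergence would then exceed 1, a contradiction. Hence $\rho(X_n)\le1$ for large $n$.

Finally, choose $s\in(0,1)$ larger than the modulus of every eigenvalue of $G$ in the open unit disk. For large $n$, the eigenvalues $\mu$ of $X_n$ with $|\mu|>s$ are simple, and their spectral projectors $\Pi_{n,\mu}$ converge to those of $G$. The resolvent of $X_n$ is also uniformly bounded on $|z|=s$. Since $|\mu|\le1$, the powers

$$X_n^i=\sum_{|\mu|>s}\mu^i\Pi_{n,\mu}+\frac1{2\pi\sqrt{-1}}\oint_{|z|=s}z^i(zI-X_n)^{-1}dz$$

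are uniformly bounded. □

## 4 Examples

Theorem 2 of [5] speaks only of a convergent sequence, and leaves both its limit and (C) to the surrounding text. Two examples explain why Theorem 1 states them. In both we take $H=O$, $h=1$ and $\mathbf w_1=\mathbf e$. The $A_i$ are diagonal, and each diagonal position carries a probability distribution with mean less than 1. Thus $G=I$ and $L(E)=E\sum_i iA_i$.

**Example 1.** Let $k=2$ and $A(X)=\frac23I+\frac13X^2$. The matrix $X_0=2I-\frac12\mathbf e\mathbf e^t$ solves (2) and satisfies $\mathbf e^tX_0=\mathbf e^t$. The sequence is constant and different from $G$, so $r=1$, whereas $\rho(M_1)=\frac23$. Convergence must therefore mean convergence to $G$.

**Example 2.** Let $k=4$ and $\sum_iz^iA_i=\mathrm{Diag}(a_1(z),\dots,a_4(z))$, where

$$a_1(z)=\frac{8+z}9,\qquad a_2(z)=a_4(z)=\frac{1+z}2,\qquad a_3(z)=\frac{1+z}2+\frac{(1-z)^{3/2}}3 .$$

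The coefficients of $a_3(z)=\frac56+\frac18z^2+\frac1{48}z^3+\cdots$ are nonnegative. The four means are $\frac19,\frac12,\frac12,\frac12$, so $\rho(M_1)=\frac12$. Consider the matrices

$$X=\begin{pmatrix}Z&\mathbf 0\\ \mathbf e^t(I-Z)&1\end{pmatrix},\qquad Z=\begin{pmatrix}1-\delta&x&y\\0&1&x\\0&0&1\end{pmatrix},\qquad0<\delta\le1 .$$

They satisfy $\mathbf e^tX=\mathbf e^t$, and $X^i$ has the same block form, with $Z^i$ in place of $Z$. Writing $\tau=1-\delta$, we have

$$(Z^i)_{12}=x\,\frac{1-\tau^i}{\delta},\qquad (Z^i)_{23}=ix,\qquad (Z^i)_{13}=y\,\frac{1-\tau^i}{\delta}+x^2\,\frac{i\delta-1+\tau^i}{\delta^2}.$$

Thus $X^i=O(i)$, and $F(X)=A(X)$ converges absolutely. Summing column by column, we find that $F(X)$ has the same form as $X$, with parameters

$$\delta'=\frac\delta9,\qquad x'=\frac x2,\qquad y'=\Big(\frac12-\frac{\sqrt\delta}3\Big)y+\frac{x^2}{3\sqrt\delta}.$$

Starting from $\delta_0=x_0=1$ and $y_0=0$, we obtain $\delta_n=9^{-n}$, $x_n=2^{-n}$ and

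$$y_{n+1}=\Big(\frac12-3^{-n-1}\Big)y_n+\frac13\Big(\frac34\Big)^n .$$

By induction, $\frac49(\frac34)^n\le y_n\le\frac43(\frac34)^n$ for $n\ge1$. Hence $X_n\to G$ and (4) holds, but $r=\frac34>\frac12=\rho(M_1)$. So (C) does not follow from $X_n\to G$ in general, and Theorem 1 would be false without it.
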